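# Identifiability of Linear Non-Gaussian Processes without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution and causal discovery for time series rely on the principle that a non-Gaussian linear process determines the filter that generated it. The known general forms of this principle require finite variance and a nonsingular spectrum, and the multivariate forms restrict the noise further. We prove that for independent sources no such condition is needed. The filter of every non-Gaussian source is identifiable up to scale and delay, for any finite number of sources and even from one sensor. For noise vectors with dependent coordinates, we determine all representations of full column rank, again without moments. Observations may be scalars, vectors or functions. We then give necessary and sufficient conditions for the direction of time to be identifiable, which settles a case left open by Bauer, Schölkopf and Peters. The proofs evaluate the characteristic functional of the process around a random sinusoid, which supplies a substitute for cumulants of every order.

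## 1 Introduction

Signals in seismology, communications, economics and neuroscience are commonly modelled as filtered noise,

$$X_t=\sum_{j\in\mathbb Z}A_jZ_{t-j},\qquad Z_t\ \text{i.i.d.}\tag{1}$$

Recovering the filter from the law of $X$ is the blind deconvolution problem (Donoho, 1981). It also underlies non-Gaussian causal discovery for time series (Hyvärinen et al., 2010) and tests for the direction of time (Peters et al., 2009).

Gaussian noise reveals only the spectral density, so many filters fit equally well. The basic question is whether non-Gaussianity alone removes this ambiguity.

For one scalar source, Lii and Rosenblatt (1982) and Findley (1986) proved uniqueness through higher cumulants. Cheng (1992) reduced the assumptions to finite variance and an almost everywhere positive spectral density. Results allowing infinite variance concern special filters, such as ARMA filters (Breidt and Davis, 1992), or special tails (Gouriéroux and Zakoïan, 2015). Chan and Ho (2004) and Chan et al. (2006) treated square multivariate systems of full rank and finite variance. They need further hypotheses, such as identically distributed independent coordinates or nonvanishing cumulants.

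A static mixture of finitely many independent sources needs no such hypotheses (Kagan et al., 1973, Chapter 10; Eriksson and Koivunen, 2004). However, that proof eliminates the sources one at a time, and (1) involves infinitely many random variables. Darmois–Skitovich theorems for series (Ibragimov, 2013) do not close the gap. To apply them one must write one noise as a series in the other, and a heavy-tailed or band-limited process may admit no inverse filter.

A related gap concerns the direction of time. Bauer et al. (2016) showed that a vector autoregression with a nonsingular coefficient matrix can be reversed only if its noise is Gaussian. They note that their results do not cover a singular, non-nilpotent matrix with partly non-Gaussian noise.

This paper resolves both questions by one method. Derivatives of the log-characteristic function away from the origin are a known tool in source separation (Yeredor, 2000; Goyal et al., 2014), as is the block structure of its Hessian (Theis, 2004; see Gutch and Theis, 2012, for infinitely many sources). Without moments these derivatives need not exist. We show that the base point can be a random sinusoid extending over all time. Averaging over it smooths the contribution of every $Z_t$ in the same way.

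**The main results are the following.**

- For independent sources, every non-Gaussian filter is identifiable, with no moment, rank or spectral condition (Theorem 5).
- For dependent coordinates and full column rank, two representations differ only by delays of independent blocks and a refactorization of the Gaussian part (Theorem 6).
- We characterize the state-space models and vector autoregressions that can be reversed in time (Theorems 7 and 8).
- We show that independence and full rank cannot both be dropped (Section 5).

Section 2 fixes notation and recalls classical results. Section 3 proves identifiability, and Section 4 applies it to the direction of time. Section 5 gives examples, and Section 6 concludes.

## 2 Background

### 2.1 Linear Processes

Observations lie in a real separable Hilbert space $\mathscr H$, such as $\mathbb R^d$ or $L^2[0,1]$. A random vector is *full* if no nonzero linear combination of its coordinates is almost surely constant.

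A *representation* $(A,Z)$ of $X$ consists of full i.i.d. vectors $Z_t\in\mathbb R^m$ and linear maps $A_j:\mathbb R^m\to\mathscr H$ with $\sum_j\|A_j\|^2<\infty$. We require that, for some constants $c_N\in\mathscr H$, the sums $\sum_{|j|\le N}A_jZ_{t-j}-c_N$ converge in probability to a process with the law of $X$. This covers every convergent series (1). Fullness is obtained by passing to the affine hull of the noise, and the three-series theorem then forces square summability.

We consider two classes of representations.

- $(A,Z)$ has *independent sources* if the coordinates of $Z_t$ are independent. The *filter* $a^i\in\ell^2(\mathbb Z;\mathscr H)$ of source $i$ is the $i$-th column of $A$, assumed nonzero.
- $(A,Z)$ has *full rank* if $\hat A(\omega)=\sum_jA_je^{-ij\omega}$ is injective for almost every $\omega$.

We write $(S^ka)_t=a_{t-k}$ and $A(z)=\sum_jA_jz^j$.

A *test sequence* is a finitely supported $f:\mathbb Z\to\mathscr H$. Put

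$$(A^*f)_j=\sum_tA_{t-j}^*f_t,\qquad\text{so that } A^*f\in\ell^2(\mathbb R^m).$$

For full-rank $A$, these sequences are dense in $\ell^2(\mathbb R^m)$. Indeed, if $w$ is orthogonal to all of them, then all Fourier coefficients of the integrable function $\hat A\hat w$ vanish, and hence $w=0$.

### 2.2 Characteristic Functions

Let $\phi$ be the characteristic function of $Z_0$, and let $\mathcal F(f)=\mathbb E\exp(i\sum_t\langle f_t,X_t\rangle)$. With $u=A^*f$,

$$\mathcal F(f)=\lim_{N\to\infty}e^{-i\ell_N(f)}\prod_{|j|\le N}\phi(u_j),\tag{2}$$

where $\ell_N(f)=\sum_t\langle f_t,c_N\rangle$ is linear in $f$. Moreover,

$$\sum_j\rho(u_j)<\infty,\qquad\text{where }\rho(y)=\mathbb E\min\{1,(y^\top Z_0)^2\}.\tag{3}$$

To see this, apply the three-series theorem to the symmetrized series. By Fubini's theorem, $\sum_j\mathbb E\min\{1,(u_j^\top(Z_0-z))^2\}<\infty$ for some fixed $z$. Since $\sum_j(u_j^\top z)^2<\infty$, (3) follows.

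As $1-|\phi|\le2\rho$, we have $\mathcal F(f)\ne0$ unless some factor $\phi(u_j)$ is zero.

We count constants as Gaussian and use two classical results.

**Proposition 1 (Marcinkiewicz; Cramér; see Kagan et al., 1973).** If a characteristic function is the exponential of a polynomial near zero, the law is Gaussian. If a finite sum of independent random variables is Gaussian, so is every summand.

**Proposition 2 (Fejér–Lebesgue; see Katznelson, 2004).** Let $\kappa_N(\tau)=\frac1{2\pi}\sum_t(1-|t|/N)_+e^{it\tau}$, a probability density on the circle. If $\alpha$ is integrable, then almost every $\omega$ is a Lebesgue point of $\alpha$, and at such a point $\int\kappa_N(\omega-\tau)|\alpha(\tau)-\alpha(\omega)|\,d\tau\to0$.

## 3 Extension to Arbitrary Noise

Let $(A,Z)$ and $(B,W)$ represent the same process, with possibly different noise dimensions. A tilde marks objects belonging to $(B,W)$. We write $u=A^*f$ and $v=B^*f$.

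### 3.1 Sinusoidal Backgrounds

Choose $\delta>0$ such that $|\phi-1|$ and $|\tilde\phi-1|$ are at most $1/4$ on the balls of radius $3\delta$. Let $\psi=\log\phi$ there. For an integer $n\ge1$, $|\xi|\le\delta$ and $|y|\le n\delta$, define

$$r_n(\xi,y)=\frac{\phi(\xi+y)\,\phi(\xi)^{n-1}}{\phi(\xi+y/n)^n}.$$

If $|y|\le\delta$, then $r_n=e^{\lambda_n}$ with $\lambda_n(\xi,y)=\psi(\xi+y)+(n-1)\psi(\xi)-n\psi(\xi+y/n)$. In this range,

$$|\lambda_n(\xi,y)|\le Cn^2\rho(y).\tag{4}$$

Indeed, $|\phi(x+w)+\phi(x-w)-2\phi(x)|$ and $|\phi(x\pm w)-\phi(x)|^2$ are at most $\mathbb E(2-2\cos w^\top Z_0)\le4\rho(w)$. Expanding the logarithm around $\phi(x)$ bounds each second difference of $\psi$ with step $w$ by $C\rho(w)$. Finally, $\lambda_n$ is a sum of $n(n-1)/2$ such differences with $w=y/n$, and $\rho(y/n)\le\rho(y)$.

Fix an orthonormal basis of $\mathscr H$. Call a frequency *regular* if it is a Lebesgue point of $\hat A^*e$ and $\hat B^*e$ for every basis vector $e$. Almost every frequency is regular.

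Take regular frequencies $\omega_1,\dots,\omega_L$, and let $K$ be the complex span of finitely many basis vectors. For $h\in K^L$ put

$$\xi_j(h)=\sum_l\operatorname{Re}\big(e^{ij\omega_l}\hat A(\omega_l)^*h_l\big),\qquad \eta_j(h)=\sum_l\operatorname{Re}\big(e^{ij\omega_l}\hat B(\omega_l)^*h_l\big).$$

**Lemma 3.** There is $\epsilon>0$ such that, for $|h|\le\epsilon$, all $|\xi_j(h)|$ and $|\eta_j(h)|$ are at most $\delta$, and

$$\prod_jr_n(\xi_j(h),u_j)=\prod_j\tilde r_n(\eta_j(h),v_j)\tag{5}$$

for every $n$ and every test sequence with $\|u\|_\infty,\|v\|_\infty\le n\delta$.

**Proof.** Let $x^N_t=(1-|t|/N)_+\sum_l\operatorname{Re}(e^{it\omega_l}h_l)$. Then

$$(A^*x^N)_j=\sum_l\operatorname{Re}\int\kappa_N(\omega_l-\tau)\,e^{ij\tau}\hat A(\tau)^*h_l\,d\tau.$$

By Proposition 2, this is bounded by a constant times $|h|$, uniformly in $j$ and $N$. For each $j$ it tends to $\xi_j(h)$. The same holds for $B$. Choose $\epsilon$ so that both bounds are at most $\delta$.

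By (2),

$$\frac{\mathcal F(x^N+f)\,\mathcal F(x^N)^{n-1}}{\mathcal F(x^N+f/n)^n}=\prod_jr_n\big((A^*x^N)_j,u_j\big),$$

because the denominator is nonzero and the linear terms cancel. The left side depends only on the law of $X$, so it also equals the corresponding product for $(B,W)$.

Let $N\to\infty$. The finitely many factors with $|u_j|>\delta$ converge by continuity. The remaining product converges by (3), (4) and dominated convergence. The same applies to the product for $(B,W)$. ∎

A *background* is a random $h$ with $|h|\le\epsilon$ whose law is unchanged when any $h_l$ is multiplied by a unimodular constant. All $\xi_j(h)$ then have the same symmetric law, and likewise all $\eta_j(h)$. Put

$$\Psi(y)=\mathbb E\,\psi(y+\xi_0(h)).$$

The background is *smooth* if $\Psi$ and $\tilde\Psi$ are $C^\infty$ for $|y|<2\delta$. This holds when $\xi_0$ and $\eta_0$ have $C^\infty$ densities. For independent sources it suffices that each of their coordinates has one.

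For a smooth background let $\Psi^\circ(y)=\Psi(y)-\Psi(0)-\nabla\Psi(0)^\top y$. For $|y|,|y'|\le\delta$ we have

$$\mathbb E\lambda_n(\xi_j,y)=\Psi^\circ(y)-n\Psi^\circ(y/n),\qquad|\Psi^\circ(y)-\Psi^\circ(y')|\le C'(|y|+|y'|)|y-y'|,\tag{6}$$

where $C'$ depends on the background. To *shrink* a background is to multiply it by a scalar tending to zero. Then $\Psi\to\psi$ uniformly.

**Lemma 4.** For every smooth background and every test sequence with $\|u\|_\infty,\|v\|_\infty\le\delta$,

$$\sum_j\Psi^\circ(u_j)=\sum_j\tilde\Psi^\circ(v_j).\tag{7}$$

**Proof.** By (5), the quantity $\sum_j\lambda_n(\xi_j,su_j)-\sum_j\tilde\lambda_n(\eta_j,sv_j)$ lies in $2\pi i\mathbb Z$ for $0\le s\le1$. It is continuous in $s$ by (3) and (4), and it vanishes at $s=0$. Hence it vanishes at $s=1$. Take expectations, use (6), and let $n\to\infty$. The term $n\sum_j\Psi^\circ(u_j/n)$ is $O(\|u\|^2/n)$, and similarly for $v$. ∎

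Unlike (2), identity (7) can be differentiated any number of times.

### 3.2 Identifiability for Independent Sources

Call two filters *equivalent* if $b=cS^ka$ for some $c\ne0$ and $k\in\mathbb Z$.

**Theorem 5 (Filter Identifiability).** Let $(A,Z)$ and $(B,W)$ be representations of the same process, both with independent sources. Then the filter of every non-Gaussian source of $(A,Z)$ is equivalent to the filter of a non-Gaussian source of $(B,W)$.

**Proof.** Within each representation, merge sources with equivalent filters $c_iS^{k_i}a$ into the i.i.d. source $\sum_ic_iZ^i_{t-k_i}$ with filter $a$. By Proposition 1, a merged source is Gaussian exactly when all its parts are. After rescaling and shifting, all filters of both representations belong to a list $a^1,\dots,a^R$ of inequivalent unit vectors.

Suppose that $a^1$ is the filter of source 1 of $(A,Z)$ and of no non-Gaussian source of $(B,W)$. We show that source 1 is Gaussian.

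For $\nu\ge2$ put $\sigma_\nu(a,f)=\sum_j\langle f,S^ja\rangle^\nu$. For $(l,j)\ne(i,0)$ we have $|\langle a^i,S^ja^l\rangle|<1$. These numbers tend to zero as $|j|\to\infty$, so their supremum is below 1. Truncating and rescaling $a^i$ therefore gives a test sequence $f^i$ with

$$\langle f^i,a^i\rangle=1,\qquad\sup_{(l,j)\ne(i,0)}|\langle f^i,S^ja^l\rangle|<1.$$

The numbers $\langle f^i,S^ja^l\rangle$ are square summable in $j$. Hence the matrix $(\sigma_\nu(a^l,f^i))_{i,l}$ tends to the identity as $\nu\to\infty$. Fix an even $\nu\ge4$ for which it is invertible.

By independence, $\Psi$ is a sum of univariate functions $\Psi_i$. Replace $f$ by $sf$ in (7) and differentiate $\nu$ times at $s=0$. This gives

$$\sum_{l=1}^R\big(\Psi_l^{(\nu)}(0)-\tilde\Psi_l^{(\nu)}(0)\big)\sigma_\nu(a^l,f)=0,$$

where absent or Gaussian sources contribute zero. Taking $f=f^1,\dots,f^R$ shows that $\Psi_1^{(\nu)}(0)=0$ for every smooth background.

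We now choose the background. For each $l$, take a regular $\omega_l$ and a basis vector not orthogonal to $\hat a^l(\omega_l)$. Let $K$ be the span of these vectors. Let $h^0$ have a radial $C^\infty$ density supported in $|h|\le\epsilon/2$. Every coordinate of $\xi_0$ and $\eta_0$ is a nonzero linear functional of $h$, so $h^0$ is a smooth background.

Choose $h_*\in K$ such that the first coordinate of $\hat A(\omega_1)^*h_*$ is 1. Independently of $h^0$, let $\zeta\in\mathbb C$ be the planar projection of a uniform point on the sphere of radius $s$ in $\mathbb R^3$. Its law is rotation invariant, and $\operatorname{Re}\zeta$ is uniform on $[-s,s]$. For $s\le s_0=\epsilon/(2|h_*|)$, the background $h^0+(\zeta h_*,0,\dots,0)$ is smooth.

Let $\phi_1$ be the characteristic function of source 1, and put $\gamma(y)=\mathbb E\log|\phi_1(y+\xi_{0,1}(h^0))|$. This function is smooth and even, and

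$$0=\operatorname{Re}\Psi_1^{(\nu)}(0)=\frac1{2s}\int_{-s}^s\gamma^{(\nu)}(y)\,dy\qquad(0<s\le s_0).$$

Since $\gamma^{(\nu)}$ is even, it vanishes on $[-s_0,s_0]$. Shrinking $h^0$ shows that $\log|\phi_1|$ is a uniform limit there of polynomials of degree below $\nu$, so it is a polynomial. By Proposition 1, $|\phi_1|^2$ is a Gaussian characteristic function, and therefore so is $\phi_1$. ∎

In particular, every scalar non-Gaussian linear process determines its filter up to scale and delay. The reversed process has filter $(a_{-j})$, so reversibility in law (Weiss, 1975) forces $a_{k-j}=\pm a_j$ for some $k$ and a fixed sign.

Hiding coordinates, adding independent sensor noises, and subsampling or aggregating in time all preserve the class of independent sources. Theorem 5 therefore also identifies the observed impulse responses in these settings.

### 3.3 Identifiability for Random Vectors

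We now allow arbitrary dependence among the coordinates of the noise.

**Theorem 6 (All Full-Rank Representations).** Two full-rank representations $(A,Z)$ and $(B,W)$ give the same law, up to an additive constant, if and only if invertible linear changes of the noise coordinates produce decompositions

$$Z=(Z^G,Z^1,\dots,Z^r),\qquad W=(W^G,W^1,\dots,W^r)$$

with the following properties. Blocks may be absent, and $A^G,A^i,B^G,B^i$ denote the corresponding column blocks.

1. In each decomposition the blocks are mutually independent.
2. For each $i$, $Z^i_0$ and $W^i_0$ have the same law up to translation, and $A^i_t=B^i_{t-k_i}$ for some integer $k_i$ and all $t$.
3. $Z^G$ and $W^G$ are Gaussian, and the processes they generate through $A^G$ and $B^G$ have the same covariance.

**Proof.** For sufficiency, the centered Gaussian parts converge in $L^2$ and have the same law. Delaying an independent i.i.d. block does not change the law of the remaining part.

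For necessity, fix one regular $\omega$ at which $\hat A$ and $\hat B$ are injective. Take $K$ so large that both adjoints are surjective on $K$. All backgrounds below use this single frequency and have $C^\infty$ densities on $K$, so they are smooth.

*Step 1: a substitute for whitening.* We claim that $H=-\operatorname{Re}\nabla^2\Psi(0)$ is positive definite for some background.

These matrices form a convex set. If it misses the positive definite cone, separation gives a matrix $M=\sum_{i=1}^py_iy_i^\top$, with $p\ge1$ and all $y_i\ne0$, such that $\operatorname{tr}(MH)\le0$ for every background. Choose $h^i\in K$ with $\hat A(\omega)^*h^i=y_i$, and a background $h^0$ with $|h^0|\le\epsilon/2$. For small $\zeta\in\mathbb C^p$ define

$$\gamma(\zeta)=\mathbb E\log\Big|\phi\Big(\xi_0(h^0)+\sum_i(\operatorname{Re}\zeta_i)y_i\Big)\Big|.$$

Let $\zeta$ be independent of $h^0$ and uniform on the sphere of radius $s$ in $\mathbb C^p$. Then $h^0+\sum_i\zeta_ih^i$ is a background for all $s\le s_0$, where $s_0$ does not depend on $h^0$. For this background, $-\operatorname{tr}(MH)$ is the mean of the Laplacian of $\gamma$ over the sphere.

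These means are nonnegative. By the divergence theorem, the mean of $\gamma$ over the sphere of radius $s_0$ is at least $\gamma(0)$. Shrinking $h^0$ shows that $\log|\phi(\sum_i(\operatorname{Re}\zeta_i)y_i)|$ has nonnegative mean on that sphere. As $|\phi|\le1$, we get $|\phi(ty_1)|=1$ for $|t|\le s_0$. This contradicts fullness and proves the claim.

Differentiating (7) twice gives $\sum_ju_j^\top Hu_j=\sum_jv_j^\top\tilde Hv_j$. The sequences $v$ are dense, so $\tilde H$ is positive semidefinite. Exchange the two representations and add the resulting identities. Both matrices become positive definite, and we change noise coordinates to make them identities, choosing $\delta$ and $\epsilon$ anew.

Now $\|A^*f\|=\|B^*f\|$. By density, $A^*f\mapsto B^*f$ extends to an orthogonal map $U$ between the two $\ell^2$ spaces, and $U$ commutes with the shift. By (6), identity (7) extends to every $u\in\ell^2$ with $\|u\|<\delta$, where from now on $v=Uu$.

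*Step 2: the blocks.* Let $y^{[k]}$ denote the sequence equal to $y$ at site $k$ and zero elsewhere. Define

$$E_k=\{y\in\mathbb R^m: Uy^{[0]}\text{ is supported at site }k\}.$$

For $y\in E_k$ write $Uy^{[0]}=(T_ky)^{[k]}$, and put $\tilde E_k=T_kE_k$. The $E_k$ are mutually orthogonal. So are the $\tilde E_k$, which are the analogous spaces for $U^{-1}$ at sites $-k$.

Put $E=\bigoplus_kE_k$ and $G=E^\perp$, and define $\tilde E,\tilde G$ likewise. Then $U$ maps $\ell^2(E)$ onto $\ell^2(\tilde E)$, and hence $\ell^2(G)$ onto $\ell^2(\tilde G)$.

The Hessian of (7) reads

$$\operatorname{diag}_j\nabla^2\Psi(u_j)=U^\top\big(\operatorname{diag}_j\nabla^2\tilde\Psi(v_j)\big)U.$$

The left side therefore commutes with $Q_k=U^\top P_kU$, where $P_k$ projects onto site $k$. Subtract the cases $u=y^{[0]}$ and $u=0$, with $|y|<\delta$. Let $D$ be the real or imaginary part of $\nabla^2\Psi(y)-\nabla^2\Psi(0)$. The operator that acts as $D$ at site 0 and as zero elsewhere commutes with every $Q_k$.

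Thus, for any $w$, the sequence $Q_k(Dw)^{[0]}$ is supported at site 0, and its entry lies in $E_k$. Summing over $k$ gives $Dw\in E$. Since $D$ is symmetric, it vanishes on $G$.

Consequently $\nabla^2\Psi(y)g$ does not depend on $y$ when $g\in G$. Near zero, $\Psi$ is therefore quadratic on $G$, and $\Psi(y+g)-\Psi(y)-\Psi(g)+\Psi(0)$ is bilinear in $(y,g)\in\mathbb R^m\times G$. Both properties pass to $\psi$ when the background shrinks. By Proposition 1, the projection of $Z_0$ on $G$ is Gaussian. Subtract its mean and let $q(g)=\operatorname{Var}(g^\top Z_0)$.

After decreasing $\delta$ and $\epsilon$, there is a bilinear form $b$ with $\psi(y+g)=\psi(y)+b(y,g)-q(g)/2$ for $|y|,|g|\le\delta$ and $g\in G$. Hence, whatever the background,

$$\lambda_n(\xi,g)=-\tfrac12(1-\tfrac1n)q(g),\qquad\Psi^\circ(g)=\psi(g)=-\tfrac12q(g).\tag{8}$$

The same holds for $W$ and $\tilde G$.

*Step 3: removing the background.* Let $\mathcal D=\{y^{[0]}+g: y\in E,\ g\in\ell^2(G)\}$, and let $J_0=\{0\}\cup\{k:E_k\ne0\}$, a finite set. For $u\in\mathcal D$ and $j\notin J_0$ we have $u_j\in G$ and $v_j\in\tilde G$. So the products

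$$F(u)=\prod_j\phi(u_j),\qquad\tilde F(u)=\prod_j\tilde\phi(v_j)$$

converge absolutely. For $u\in\mathcal D$ with $\|u\|<\delta$, put $\theta(u)=\sum_j[\psi(u_j)-\tilde\psi(v_j)]$. By (7) and (8), the expression

$$\sum_{j\in J_0}\big[\Psi(u_j)-\Psi(0)-\tilde\Psi(v_j)+\tilde\Psi(0)\big]+\sum_{j\notin J_0}\big[\psi(u_j)-\tilde\psi(v_j)\big]$$

is linear in $u$. It tends to $\theta(u)$ as the background shrinks, so $\theta$ extends linearly to $\mathcal D$. Since $\theta(-u)=\overline{\theta(u)}$, it is purely imaginary. On $\ell^2(G)$ it is also real, hence zero. Thus

$$\sum_jq(g_j)=\sum_j\tilde q((Ug)_j)\qquad(g\in\ell^2(G)).\tag{9}$$

We claim that on all of $\mathcal D$, including points where a characteristic function vanishes,

$$F(u)=e^{\theta(u)}\tilde F(u).\tag{10}$$

Fix $u\in\mathcal D$, an integer $n>\|u\|/\delta$, and a finite $J\supseteq J_0$ outside which $|u_j|,|v_j|<\delta/2$. For $u'=A^*f$ near $u$ and $v'=Uu'$, write (5) as

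$$\alpha(h,u')\,e^{d(h,u')}=\beta(h,u').$$

Here $\alpha$ and $\beta$ are the two products over $J$, and

$$d(h,u')=\sum_{j\notin J}\big[\lambda_n(\xi_j(h),u'_j)-\tilde\lambda_n(\eta_j(h),v'_j)\big].$$

Let $\alpha_0,\beta_0,d_0$ be the values of these expressions at $(0,u)$. The functions $\alpha,\beta$ are jointly continuous. The function $d(\cdot,u')$ is continuous by (3) and (4). For a fixed background, (6) and (8) give $\mathbb E\,d(h,u')\to d_0$ as $u'\to u$.

For each large $N$, first choose a background supported in the ball $|h|\le\epsilon/N$. Then choose $u^N=A^*f^N$ with $\|u^N-u\|\le1/N$ and $|\mathbb E\,d(h,u^N)-d_0|\le1/N$.

The function $\operatorname{Re}d(\cdot,u^N)$ attains its mean somewhere in the ball. Evaluating there and letting $N\to\infty$ gives $|\alpha_0e^{d_0}|=|\beta_0|$. If these moduli are nonzero, then $e^{d(\cdot,u^N)}\to\beta_0/\alpha_0$ uniformly on the balls. The balls are connected, so the oscillation of $d(\cdot,u^N)$ tends to zero, and hence $e^{d_0}=\beta_0/\alpha_0$.

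In either case $\alpha_0e^{d_0}=\beta_0$, which says that $F(u)/F(u/n)^n=\tilde F(u)/\tilde F(u/n)^n$. Since $F(u/n)=e^{\theta(u)/n}\tilde F(u/n)$, (10) follows.

*Step 4: independence.* For $y\in E$ and $w\in G$ put $\chi(y,w)=\phi(y+w)e^{q(w)/2}$, and define $\tilde\chi$ likewise. Note that $\tilde\chi(0,\cdot)=1$. Write $y=\sum_ky_k$ with $y_k\in E_k$. By (9) and (10),

$$\chi(y,g_0)=e^{\theta(y^{[0]})}\prod_k\tilde\chi\big(T_ky_k,(Ug)_k\big)\qquad(g\in\ell^2(G)).\tag{11}$$

For each $k$, the map $g\mapsto(g_0,(Ug)_k)$ is onto $G\times\tilde G$. Indeed, a pair $(w,\tilde w)$ orthogonal to its range satisfies $Uw^{[0]}=-\tilde w^{[k]}$. Then $w\in E_k\cap G=\{0\}$, and so $\tilde w=0$.

Taking $y\in E_k$ in (11) now shows that $\tilde\chi(T_ky,\cdot)$ is constant, equal to $\tilde\phi(T_ky)$. Substituting this back gives

$$\phi(y+w)=e^{-q(w)/2}\prod_ke^{\theta(y_k^{[0]})}\tilde\phi(T_ky_k).$$

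So the projections of $Z_0$ on $G$ and on the $E_k$ are independent. Up to translation, $T_k$ carries the law of the projection on $E_k$ to that of the projection of $W_0$ on $\tilde E_k$. By symmetry, the blocks of $W_0$ are independent too.

Finally, for $y\in E_k$, orthogonality of $U$ gives $y^\top(A^*f)_0=(T_ky)^\top(B^*f)_k$ for all $f$. That is, $A_ty=B_{t-k}T_ky$. Property 3 follows by applying (9) to the projection of $A^*f$ on $\ell^2(G)$. ∎

For example, if $Z_0$ is non-Gaussian and has no linear splitting into independent blocks, then $B_t=A_{t+k}T$ for one integer $k$ and one invertible matrix $T$.

## 4 The Arrow of Time

### 4.1 Moving Averages and State-Space Models

A representation is *forward* if $A_j=0$ for $j<0$, and *backward* if $A_j=0$ for $j>0$. A forward representation is *rational* if $A(z)=P(z)/p(z)$, where $P$ is a polynomial and $p$ is a real scalar polynomial without zeros in $|z|\le1$. This includes stable VARMA and finite-dimensional state-space models.

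**Theorem 7.** Let $(A,Z)$ be a forward rational representation of $X$.

(a) Suppose it has independent sources. Then $X$ has a backward representation with independent sources if and only if every non-Gaussian source has a finitely supported filter.

(b) Suppose it has full rank. Then $X$ has a backward representation of full rank if and only if, in suitable coordinates, $Z=(Z^G,Z^N)$ with independent blocks, $Z^G$ Gaussian and $A^N$ finitely supported.

Both conditions remain necessary without rationality.

**Proof.** For sufficiency, multiply the Gaussian columns of $A(z)$ by $z^{-L}p(z)/p(1/z)$ and the other columns by $z^{-L}$. For large $L$ the result is backward. Both multipliers are unimodular on the unit circle, so the rank and the Gaussian spectral density are unchanged. The other sources are only shifted in time.

For necessity, apply Theorem 5 or Theorem 6. A sequence supported in $[0,\infty)$ that is a shift of one supported in $(-\infty,0]$ has finite support. ∎

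### 4.2 Vector Autoregressions

Let $X$ be stationary in $\mathbb R^d$ and satisfy

$$X_t=\sum_{l=1}^p\Phi_lX_{t-l}+\varepsilon_t,$$

where $\varepsilon_t$ is independent of $(X_s)_{s<t}$ and $\Phi(z)=I-\sum_l\Phi_lz^l$ is invertible for $|z|\le1$. Call $X$ *reversible with order* $\tilde p$ if

$$X_t=\sum_{l=1}^{\tilde p}\tilde\Phi_lX_{t+l}+\tilde\varepsilon_t$$

with $\tilde\varepsilon_t$ independent of $(X_s)_{s>t}$. The case $p=\tilde p=1$ is the one studied by Bauer et al. (2016). We assume that $X_t$ is full, which loses no generality.

A *delay line* is a process $(N_t,N_{t-1},\dots,N_{t-k})$ built from i.i.d. vectors $N_t$, with $k\ge0$.

**Theorem 8.**

(a) Let $p=1$, with no restriction on the law of $\varepsilon_t$. Then $X$ is reversible with order 1 if and only if an invertible affine map splits it into mutually independent processes: a Gaussian autoregression of order 1 and finitely many delay lines.

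(b) Let $p$ be arbitrary and $\varepsilon_t$ full. Then $X$ is reversible with some order if and only if there is a matrix $\Pi=\Pi^2$ such that $\Phi_l=\Pi\Phi_l\Pi$ for all $l$, and $\Pi\varepsilon_t$ is Gaussian and independent of $(I-\Pi)\varepsilon_t$.

**Proof.** We begin with sufficiency. A stationary Gaussian Markov process of order $p$ is also Markov of order $p$ in reversed time, so its backward regression residual is independent of its future. A delay line at time $t$ is a linear function of its value at $t+1$ and of $N_{t-k}$, and $N_{t-k}$ is independent of all its later values. This proves sufficiency in (a). In (b), $\Pi X$ is a Gaussian autoregression and $(I-\Pi)X$ is an independent i.i.d. sequence, so the same argument applies.

For necessity, we first show that the backward recursion is stable. In both cases $Y_t=(X_t,\dots,X_{t+\tilde p-1})$ is full. Let $M$ be the backward companion matrix. Then $Y_0-M^nY_n$ is independent of $Y_n$, so the characteristic function of $Y_0$ satisfies

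$$|\phi_Y((M^n)^\top w)|\ge|\phi_Y(w)|.$$

If $M^n$ were unbounded, along a subsequence there would be $w_n\to0$ with $(M^n)^\top w_n\to w\ne0$. Then $|\phi_Y(tw)|=1$ for all $t$, contradicting fullness.

Let $L$ be a limit point of $M^n$. By the forward representation, $(Y_0,Y_n)$ converges in law to an independent pair $(Y,Y')$. Hence $Y-LY'$ is independent of $Y'$, which gives $|\phi_Y(w)|=|\phi_Y(w)|\,|\phi_Y(L^\top w)|^2$. Fullness forces $L=0$, so $M^n\to0$.

From now on we ignore additive constants. Write $\varepsilon_t=RZ_t$ and $\tilde\varepsilon_t=\tilde RW_t$, with $R,\tilde R$ injective and $Z,W$ full. Then

$$A(z)=\Phi(z)^{-1}R,\qquad B(z)=\tilde\Phi(1/z)^{-1}\tilde R$$

give full-rank representations, forward and backward respectively. Theorem 6 yields $A^i(z)=z^{k_i}B^i(z)$. Thus $k_i\ge0$ and $A^i$ is supported in $[0,k_i]$. The Gaussian spectral densities agree, so $A^G(z)$ and $B^G(z)$ have the same range for $|z|=1$.

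Let $\tilde R^+$ be a left inverse of $\tilde R$. The filter taking $Z$ to $W$ is $C(z)=\tilde R^+\tilde\Phi(1/z)A(z)$. Since $\tilde R^+\tilde\Phi(1/z)B(z)=I$, it is block diagonal with $i$-th block $z^{k_i}I$. Therefore

$$W^i_t=Z^i_{t-k_i}.\tag{12}$$

In case (a), let $0\le l\le k_i$. By (12), $Z^i_{t-l}$ is linear in finitely many $X_s$ with $s\ge t$. By the forward recursion, it is a linear function of $X_t$ plus a function of $(Z_s)_{s>t}$. The second term is also a function of $(Z_s)_{s\le t}$, so it is constant. Thus each delay line $(Z^i_t,\dots,Z^i_{t-k_i})$ is a linear function of $X_t$. Now

$$X_t=\Gamma_t+\sum_i\sum_{l=0}^{k_i}A^i_lZ^i_{t-l},\qquad\Gamma_t=\Phi_1\Gamma_{t-1}+A_0^GZ^G_t,$$

where $\Gamma$ is the Gaussian part. So $\Gamma_t$ is a linear function of $X_t$ too. Express $\Gamma_t$ in a basis of its support and stack it with the delay lines. This vector and $X_t$ are full and are linear functions of each other, which gives the required invertible map.

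In case (b), use the coordinates of $Z$ for $X$, so that $R=I$. Then $C(z)\Phi(z)=\tilde R^+\tilde\Phi(1/z)$ contains no positive power of $z$. Its $i$-th row block is $z^{k_i}$ times that of $\Phi(z)$, and $\Phi(0)=I$. Hence $k_i=0$ and this row block of $\Phi(z)$ is constant.

Since $k_i=0$, the column block $A^i(z)$ equals the corresponding block of $A_0=I$. From $\Phi(z)A(z)=I$, the $i$-th column block of $\Phi(z)$ is constant as well. Every $\Phi_l$ is thus supported on the Gaussian block, and we take $\Pi$ to be the projection onto that block. ∎

## 5 Examples

**The previously uncovered case.** Let $\varepsilon_t=(g_t,n_t)$ have independent coordinates, with $g_t$ standard Gaussian and $n_t$ uniform on $[-1,1]$. The only nonzero $\Pi$ satisfying the noise condition of Theorem 8(b) is $\operatorname{diag}(1,0)$. The following coefficient matrices are all singular and non-nilpotent, with the same eigenvalues. Theorems 7 and 8 give three different answers.

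| $\Phi_1$ | Backward autoregression | Backward full-rank representation |
|---|---|---|
| $\begin{pmatrix}1/2&0\\0&0\end{pmatrix}$ | yes | yes |
| $\begin{pmatrix}1/2&0\\1&0\end{pmatrix}$ | no | yes |
| $\begin{pmatrix}1/2&1\\0&0\end{pmatrix}$ | no | no |

**Independence and full rank cannot both be dropped.** Let $L,L'$ be independent Laplace variables with characteristic function $1/(1+a^2)$. Define i.i.d. pairs $(Y_t,V_t)$ by the following mixture:

- with probability $1/4$ each, take $(L,0)$ or $(0,L')$;
- with probability $1/2$, take $(L,L')$ conditioned on $LL'<0$.

Their characteristic function is

$$\phi(a,b)=\frac{1+(a+b)^2/4}{(1+a^2)(1+b^2)},$$

so no nonzero linear combination is Gaussian. Put $R_t=\sum_{j\ge0}2^{-j}V_{t-j}$ and

$$X_t=Y_t+\tfrac12R_{t-1}=Y_t+\sum_{j\ge1}2^{-j}V_{t-j}.$$

The product $\prod_{j\ge0}\phi(0,2^{-j}b)$ telescopes, so $R_t$ is Laplace. Hence $(X_t,R_t)=(Y_t,V_t)+\frac12R_{t-1}(1,1)$ has characteristic function $1/((1+a^2)(1+b^2))$.

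Thus $X_t$ is independent of $R_t$ and all later noise jointly, and therefore of $(X_s)_{s>t}$. So $X$ is i.i.d. and has the trivial backward representation, although non-Gaussian noise drives it through an infinite forward filter.

**Theorem 5 cannot also identify the source law.** Let $\phi(y)=(1-|y|)_+$ and $\tilde\phi(y)=\phi(y)+\frac12\phi(y-3)+\frac12\phi(y+3)$. Both are characteristic functions, since the second density is the first multiplied by $1+\cos3x$. They agree for $|y|\le2$, and both vanish for $1\le|y|\le2$ and for $|y|\ge4$.

Take a nonzero scalar filter with smooth $\hat a$ supported in $[-1/8,1/8]$. For $u=A^*f$, Bernstein's inequality for band-limited functions gives $|u_{j+1}-u_j|\le\frac2{15}\|u\|_\infty$. Since $u_j\to0$, whenever $2<\|u\|_\infty\le4$ some $|u_j|$ lies in $[1,2]$. Hence $\prod_j\phi(u_j)=\prod_j\tilde\phi(u_j)$ for every test sequence, and the two source laws generate the same process.

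## 6 Conclusion

We have shown that non-Gaussianity alone identifies the filters of a linear process with finitely many independent sources (Theorem 5). For dependent noise of full rank, we have described all representations (Theorem 6). Neither result uses moments or an inverse filter. Together they give exact conditions for the direction of time to be identifiable in these state-space classes and in vector autoregressions (Theorems 7 and 8). The results concern the population law. Finite-sample estimation and infinite-dimensional noise are not treated here.
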